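# Privacy Amplification in the Shuffle Model via One Random Replacement

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the shuffle model of differential privacy, users randomize their own records and a server receives the resulting messages with no indication of who sent which. Balle, Bell, Gascón and Nissim (CRYPTO 2019) used their *privacy blanket* to bound how much this anonymity amplifies the guarantee of an arbitrary local randomizer. Feldman, McMillan and Talwar (FOCS 2021) obtained the optimal rate with a simpler argument based on *clones*. Both proofs split the randomizer into a mixture and reduce to an auxiliary mechanism with a random number of participants.

We give a proof that needs neither step. Overwriting one uniformly chosen record barely changes the distribution of the messages, because the likelihood ratio is an average of independent variables with mean one. Two neighboring datasets can be overwritten so that they become permutations of each other. These two facts yield one explicit inequality. It implies the amplification theorem of Balle et al. and the closed-form bound of Feldman et al., each with its stated constants and over its whole range of parameters.

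## 1 Introduction

Differential privacy [7] can be enforced by a trusted curator who holds all the data, or locally, by having each user randomize her record before it leaves her hands [13]. The local model requires less trust but pays for it in accuracy. The shuffle model [4, 6] is a compromise in which the randomized messages are permuted before anyone analyzes them.

Erlingsson et al. [8] showed that this permutation *amplifies* privacy: shuffling $n$ messages, each $\varepsilon_0$-locally private, gives an $(\varepsilon,\delta)$-private mechanism with $\varepsilon$ much smaller than $\varepsilon_0$. Balle, Bell, Gascón and Nissim [1] proved an explicit relation between $\varepsilon,\delta,\varepsilon_0$ and $n$ that holds for all values of the parameters. It gives
$$\varepsilon=O\big((1\wedge\varepsilon_0)\,e^{\varepsilon_0}\sqrt{\log(1/\delta)/n}\big)$$
even when $\varepsilon_0$ is logarithmic in $n$. Feldman, McMillan and Talwar [9] later reduced the factor $e^{\varepsilon_0}$ to the optimal $e^{\varepsilon_0/2}$.

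The subject of this paper is the main amplification theorem of [1], namely Theorem 5.3 there, together with its Corollary 5.3.1. The results of [1] on real summation are separate from that theorem, and we do not revisit them.

### 1.1 Overview of Our Results

**A proof without decompositions.** The proof in [1] writes every output distribution as a mixture with a common component, the blanket. It conditions on the set of users who sample from the blanket and discards the other users. It then bounds a divergence between the remaining random multisets and averages over their size.

The clone proof [9] is the simplest earlier argument we know of. It represents the two relevant output distributions through binary randomized response, and decomposes every other user's output in terms of them. It then builds a post-processing map that simulates the mechanism from two counts. Finally, it bounds the divergence between these counts, which are binomials with a random number of trials. Refinements of both methods appear in [10, 14, 15], and Su, Cheng and Wang [14] place them in a common framework of decompositions.

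Our proof compares the shuffled mechanism with itself on slightly modified datasets. It consists of a transposition of two records (Lemma 3.1) and a Chernoff bound for $n$ independent likelihood ratios (Lemma 3.2). It uses no mixture components, no simulator and no random sample size. The Chernoff bound is proved in place.

**A single bound covering both earlier theorems.** Theorem 4.2 is at least as strong as the bound of [1] for every choice of parameters. It also gives the optimal rate, with the constants of [9] (Corollary 4.2.1). The same proof applies when the randomizers are chosen adaptively (Section 4.2).

**Origins of the ingredients.** Erlingsson et al. [8] swap the target record with a random one. Balle, Kairouz, McMahan, Thakkar and Thakurta [2] study the replacement of a random record, which makes their work the closest to Lemma 3.2. Both analyze these operations one message at a time, through subsampling and advanced composition, and lose powers of $e^{\varepsilon_0}$ in doing so.

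The fact that planting a sample at a random position gives an average of likelihood ratios is classical. For identically distributed messages it appears in [1, Lemma A.3], and it is used in work on Rényi privacy [12] and random allocation [11]. Our variance estimate is the Bhatia–Davis inequality [3], and the exponential moment calculation is the textbook one [5].

What we believe to be new is replacing a random record in *both* neighboring datasets so that they meet. This lets the averaging formula act on arbitrary datasets, and so removes the reduction to identically distributed messages that blankets and clones provide.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $a\wedge b=\min\{a,b\}$ and $[z]_+=\max\{z,0\}$. Logarithms are natural.

### 2.1 Curator and Local Differential Privacy

Datasets $\vec x,\vec x'\in\mathbb X^n$ are neighbors, written $\vec x\simeq\vec x'$, if they differ in at most one position. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if
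$$\mathbb P[\mathcal M(\vec x)\in E]\le e^\varepsilon\,\mathbb P[\mathcal M(\vec x')\in E]+\delta$$
for all neighbors $\vec x\simeq\vec x'$ and all events $E$.

For a local randomizer $\mathcal R:\mathbb X\to\mathbb Y$, let $\mu_x$ be the distribution of $\mathcal R(x)$. The randomizer is $\varepsilon_0$-LDP if $\mu_u(E)\le e^{\varepsilon_0}\mu_x(E)$ for all inputs $u,x$ and all events $E$. Equivalently, each likelihood ratio $d\mu_u/d\mu_x$ exists and can be taken to have values in $[e^{-\varepsilon_0},e^{\varepsilon_0}]$. For discrete messages this ratio is $\mu_u(y)/\mu_x(y)$.

If $\varepsilon_0=0$, the messages do not depend on the data and there is nothing to prove. We therefore assume $\varepsilon_0>0$, and set
$$v=(e^{\varepsilon_0}-1)(1-e^{-\varepsilon_0})=e^{\varepsilon_0}+e^{-\varepsilon_0}-2 .$$

### 2.2 Shuffled Mechanisms

The shuffler $\mathcal S$ maps a tuple of messages to the multiset of its entries. Releasing this multiset is equivalent to releasing the messages in uniformly random order. Throughout, $\mathcal R$ is $\varepsilon_0$-LDP and
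$$\mathcal M(\vec x)=\mathcal S(\mathcal R(x_1),\dots,\mathcal R(x_n)),$$
where the calls to $\mathcal R$ are independent. It is immediate that $\mathcal M$ is $(\varepsilon_0,0)$-DP, and that permuting $\vec x$ does not change the distribution of $\mathcal M(\vec x)$.

## 3 The Effect of One Random Replacement

A *random replacement* of $\vec x$ is a random dataset $\vec{\mathsf X}$ of the following form. We fix records $u_1,\dots,u_n\in\mathbb X$, draw $\mathsf J$ uniformly from $[n]$, and overwrite $x_{\mathsf J}$ with $u_{\mathsf J}$.

### 3.1 The *Replacement* Intuition

Suppose the last user holds either $a$ or $b$, and the server knows all the other records. Pick another user at random and give her whichever of $a,b$ the last user does *not* hold:
$$
\begin{aligned}
(x_1,\dots,x_{\mathsf J},\dots,x_{n-1},a)&\ \longrightarrow\ (x_1,\dots,b,\dots,x_{n-1},a),\\
(x_1,\dots,x_{\mathsf J},\dots,x_{n-1},b)&\ \longrightarrow\ (x_1,\dots,a,\dots,x_{n-1},b).
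\end{aligned}
$$
After shuffling, the two datasets on the right cannot be told apart at all. Each arrow is also hard to detect, even without shuffling, because the server does not know which of the noisy messages was affected. So the two datasets on the left are hard to tell apart. The replacement is only a device of the analysis, and the protocol is unchanged.

### 3.2 Analysis of a Random Replacement

The first lemma is the only place where anonymity is used.

**Lemma 3.1.** *Any neighbors $\vec x\simeq\vec x'$ have random replacements $\vec{\mathsf X}$ and $\vec{\mathsf X}'$, respectively, such that $\mathcal M(\vec{\mathsf X})$ and $\mathcal M(\vec{\mathsf X}')$ have the same distribution.*

*Proof.* Without loss of generality the datasets agree outside position $n$. In $\vec x$, write $x_n'$ at position $\mathsf J$. In $\vec x'$, write $x_n$ at position $\mathsf J$ if $\mathsf J<n$, and write $x'_n$ there if $\mathsf J=n$. When $\mathsf J<n$, the two results differ by the transposition of positions $\mathsf J$ and $n$. When $\mathsf J=n$, both equal $\vec x'$. ∎

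The second lemma says that a random replacement changes all probabilities only slightly.

**Lemma 3.2.** *Let $\vec{\mathsf X}$ be a random replacement of $\vec x$, and let $0<t\le1-e^{-\varepsilon_0}$. For any event $E$, the probabilities $p=\mathbb P[\mathcal M(\vec x)\in E]$ and $h=\mathbb P[\mathcal M(\vec{\mathsf X})\in E]$ satisfy*
$$|h-p|\le tp+\eta,\qquad\text{where}\quad \eta=\frac{v}{nt}\,e^{-nt^2/(4v)} .$$

*Proof.* Let $\mathsf Y_j\sim\mu_{x_j}$, $j\in[n]$, be the independent messages on input $\vec x$. Let $\mathsf I$ be the indicator of $\mathcal S(\mathsf Y_1,\dots,\mathsf Y_n)\in E$, so that $p=\mathbb E\,\mathsf I$. Define
$$\mathsf L_j=\frac{d\mu_{u_j}}{d\mu_{x_j}}(\mathsf Y_j),\qquad \mathsf Z=\frac1n\sum_{j=1}^n(\mathsf L_j-1).$$
Overwriting $x_j$ with $u_j$ changes one factor of a product distribution, and turns the probability of $E$ into $\mathbb E[\mathsf I\,\mathsf L_j]$. Averaging over $j$ gives $h-p=\mathbb E[\mathsf I\,\mathsf Z]$. Hence, for either sign,
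$$\pm(h-p)-tp=\mathbb E\big[\mathsf I\cdot(\pm\mathsf Z-t)\big]\le\mathbb E[\pm\mathsf Z-t]_+ .\tag{1}$$

The rest is a Chernoff bound. The $\mathsf L_j$ are independent, have mean $1$ and lie in $[e^{-\varepsilon_0},e^{\varepsilon_0}]$. In particular,
$$\mathbb E(\mathsf L_j-1)^2=v-\mathbb E\big[(e^{\varepsilon_0}-\mathsf L_j)(\mathsf L_j-e^{-\varepsilon_0})\big]\le v .\tag{2}$$
Put $\lambda=t/(2v)$. The assumption on $t$ gives $\lambda|\mathsf L_j-1|\le\lambda(e^{\varepsilon_0}-1)\le 1/2$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we get
$$\mathbb E\,e^{\pm\lambda(\mathsf L_j-1)}\le1+\lambda^2v\le e^{\lambda^2v}.\tag{3}$$
Finally, we apply $[z]_+\le e^z/2$ with $z=n\lambda(\pm\mathsf Z-t)$ and use independence:
$$\mathbb E[\pm\mathsf Z-t]_+\le\frac{\mathbb E\,e^{n\lambda(\pm\mathsf Z-t)}}{2n\lambda}\le\frac{e^{n\lambda^2v-n\lambda t}}{2n\lambda}=\eta .\qquad∎$$

## 4 Privacy Amplification by Shuffling

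We now combine the two lemmas. The result we set out to prove is the following.

**Theorem 4.1** (Balle et al. [1, Theorem 5.3]). *Let $\mathcal R$ be an $\varepsilon_0$-LDP local randomizer and let $C=1-e^{-2}$. The shuffled mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP whenever $\varepsilon>0$ and*
$$\frac{(e^\varepsilon+1)^2(e^{\varepsilon_0}-e^{-\varepsilon_0})^2}{4n(e^\varepsilon-1)}\exp\left(-Cn\left(\frac1{e^{\varepsilon_0}}\wedge\frac{(e^\varepsilon-1)^2}{(e^\varepsilon+1)^2(e^{\varepsilon_0}-e^{-\varepsilon_0})^2}\right)\right)\le\delta .\tag{4}$$

Section 4.1 proves a stronger statement and deduces Theorem 4.1 from it. The calculations that solve for $\varepsilon$, and the details of the adaptive case, are in Appendix A.

### 4.1 Privacy Amplification Bounds

**Theorem 4.2.** *Let $\mathcal R$ be an $\varepsilon_0$-LDP local randomizer, let $n\ge1$ and $\varepsilon>0$, and put $t=\frac{e^\varepsilon-1}{e^\varepsilon+1}$. The shuffled mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP whenever*
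$$(e^\varepsilon+1)\,\frac{v}{nt}\,e^{-nt^2/(4v)}\le\delta .\tag{5}$$

*Proof.* Since $\mathcal M$ is $(\varepsilon_0,0)$-DP, we may assume $\varepsilon<\varepsilon_0$. Then $t\le1-e^{-\varepsilon}\le1-e^{-\varepsilon_0}$.

Fix $\vec x\simeq\vec x'$ and an event $E$, and let $p$ and $p'$ be its probabilities under $\mathcal M(\vec x)$ and $\mathcal M(\vec x')$. The two random replacements of Lemma 3.1 give $E$ the same probability $h$. Applying Lemma 3.2 to each of them,
$$(1-t)\,p-\eta\ \le\ h\ \le\ (1+t)\,p'+\eta .$$
As $\frac{1+t}{1-t}=e^\varepsilon$ and $\frac2{1-t}=e^\varepsilon+1$, this yields $p\le e^\varepsilon p'+(e^\varepsilon+1)\eta\le e^\varepsilon p'+\delta$. ∎

*Proof of Theorem 4.1.* Let $w=(e^{\varepsilon_0}-e^{-\varepsilon_0})^2/4$, and note that $w=v+v^2/4\ge v$. Since $C\le 1$, the left side of (4) is at least
$$(e^\varepsilon+1)\,\frac{w}{nt}\,e^{-nt^2/(4w)} .$$
This expression is increasing in $w$, so (4) implies (5). ∎

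For large $\varepsilon_0$, the quantity $w$ has order $e^{2\varepsilon_0}$, while $v$ has order $e^{\varepsilon_0}$. This is the gap between the rate of [1] and the optimal one. Solving (5) for $\varepsilon$ makes the gain explicit.

**Corollary 4.2.1.** *If $\delta\in(0,1]$ and $\varepsilon_0\le\log\frac{n}{16\log(2/\delta)}$, then $\mathcal M$ is $(\varepsilon,\delta)$-DP with*
$$\varepsilon=\log\left(1+8\,\frac{e^{\varepsilon_0}-1}{e^{\varepsilon_0}+1}\sqrt{\frac{e^{\varepsilon_0}\log(2/\delta)}{n}}\right).$$

Theorem 3.1 of [9] has the same hypothesis and the same constant $8$. Its bound is slightly larger, with $\log(4/\delta)$ under the root and an additional term of order $e^{\varepsilon_0}/n$.

The next statement is Corollary 5.3.1 of [1], with an explicit constant and with $e^{\varepsilon_0/2}$ in place of $e^{\varepsilon_0}$.

**Corollary 4.2.2.** *If $\delta\in(0,1)$ and $\varepsilon_0\le\frac12\log\frac{n}{\log(1/\delta)}$, then $\mathcal M$ is $(\varepsilon,\delta)$-DP with*
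$$\varepsilon=40\,(1\wedge\varepsilon_0)\,e^{\varepsilon_0/2}\sqrt{\log(1/\delta)/n}.$$

### 4.2 Adaptive Randomizers

The papers [8, 9] work in the more general *shuffle-then-randomize* setting. A uniformly random permutation $\pi$ is drawn first. The mechanism then releases $\mathsf Y_j=\mathcal R_j(\mathsf Y_{<j},x_{\pi(j)})$ for $j=1,\dots,n$, where $\mathcal R_j(y_{<j},\cdot)$ is $\varepsilon_0$-LDP for every history $y_{<j}$. Here we take the message spaces to be standard Borel, so that likelihood ratios can be chosen to depend measurably on the history.

The only change in the proof is that $n\mathsf Z$ becomes a sum of martingale differences.

**Theorem 4.3.** *Theorem 4.2 and both of its corollaries hold in the shuffle-then-randomize setting.*

## 5 Conclusion

Amplification by shuffling follows from two facts with separate roles. Local privacy makes one random replacement hard to detect, and anonymity makes suitable replacements of neighboring datasets produce the same output distribution. Together they give the amplification theorem of [1] in full, as well as the optimal rate and adaptive generality of [9].

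We have not optimized constants, and passing through an intermediate distribution can lose a constant factor in $\varepsilon$. For the numerical calibration of a specific randomizer, we claim no improvement over the blanket-based computations of [1, 14, 15].

## A Proofs

### A.1 Proofs from Section 4.1

Write $t_0=\frac{e^{\varepsilon_0}-1}{e^{\varepsilon_0}+1}=\tanh(\varepsilon_0/2)$, and note that $t_0\le1\wedge\varepsilon_0$.

*Proof of Corollary 4.2.1.* Let $\ell=\log(2/\delta)>1/2$. By hypothesis $n\ge16e^{\varepsilon_0}\ell$, so
$$t:=2\sqrt{v\ell/n}=2(1-e^{-\varepsilon_0})\sqrt{e^{\varepsilon_0}\ell/n}\le\frac{1-e^{-\varepsilon_0}}2<\frac12 .$$
Define $\varepsilon'$ by $e^{\varepsilon'}=\frac{1+t}{1-t}$. For this privacy parameter, the left side of (5) equals
$$\frac2{1-t}\cdot\frac t{4\ell}\cdot\frac\delta2\le\delta ,$$
so $\mathcal M$ is $(\varepsilon',\delta)$-DP. Since $1-t\ge(1+e^{-\varepsilon_0})/2$, we have
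$$e^{\varepsilon'}-1=\frac{2t}{1-t}\le\frac{4t}{1+e^{-\varepsilon_0}}=8t_0\sqrt{e^{\varepsilon_0}\ell/n}=e^{\varepsilon}-1 .\qquad∎$$

*Proof of Corollary 4.2.2.* Now let $\ell=\log(1/\delta)$, so that the hypothesis reads $e^{2\varepsilon_0}\le n/\ell$. The first case below is the main one. The other two cover boundary values of the parameters.

*Case 1: $\delta\le3/4$ and $n\ge64e^{\varepsilon_0}\ell$.* Since $\delta^3\le1/2$, we have $\log(2/\delta)\le4\ell$. Corollary 4.2.1 therefore applies, and gives a privacy parameter of at most $16t_0\sqrt{e^{\varepsilon_0}\ell/n}\le\varepsilon$.

*Case 2: $n<64e^{\varepsilon_0}\ell$.* The hypothesis forces $e^{\varepsilon_0}<64$, so $\varepsilon_0<5$. Also $\sqrt{e^{\varepsilon_0}\ell/n}>1/8$. Hence $\varepsilon\ge5(1\wedge\varepsilon_0)\ge\varepsilon_0$, and $\mathcal M$ is $(\varepsilon,0)$-DP.

*Case 3: $\delta>3/4$.* We show that $\mathcal M$ is $(0,\delta)$-DP. Let $p,p',h$ be as in the proof of Theorem 4.2.

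Inequality (1) is also valid at $t=0$. We have $\mathbb E\,\mathsf Z=0$ and, by (2), $\mathbb E\,\mathsf Z^2\le v/n$. Therefore $|h-p|\le\frac12\mathbb E|\mathsf Z|\le\frac12\sqrt{v/n}$, and the same bound holds for $|h-p'|$. If $n\ge2v$, it follows that $p-p'\le1/\sqrt2<\delta$.

Suppose instead that $n<2v$. Using $v(e^{\varepsilon_0}+1)=(e^{2\varepsilon_0}-1)(1-e^{-\varepsilon_0})\le e^{2\varepsilon_0}$, we find
$$1-\delta\le\ell\le ne^{-2\varepsilon_0}<2ve^{-2\varepsilon_0}\le\frac2{e^{\varepsilon_0}+1}=1-t_0 .$$
Since $\mathcal M$ is $(\varepsilon_0,0)$-DP, we have $p\le e^{\varepsilon_0}p'$ and $1-p'\le e^{\varepsilon_0}(1-p)$. Adding these two inequalities gives $p-p'\le t_0<\delta$. ∎

### A.2 Proof of Theorem 4.3

Because $\pi$ is uniform, permuting the dataset does not change the output distribution. So Lemma 3.1 holds as before.

For Lemma 3.2, condition on $\pi$, which is independent of $\mathsf J$. The overwritten record is still at a uniformly random position of the permuted dataset. After relabeling the $x_j$ and $u_j$, we may thus assume that $\pi$ is the identity.

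Let $\mathsf Y_1,\dots,\mathsf Y_n$ be the transcript on input $\vec x$, and let $\mathsf I$ be the indicator that it lies in $E$. Writing $\mu^{y_{<j}}_x$ for the distribution of $\mathcal R_j(y_{<j},x)$, set
$$\mathsf L_j=\frac{d\mu^{\mathsf Y_{<j}}_{u_j}}{d\mu^{\mathsf Y_{<j}}_{x_j}}(\mathsf Y_j).$$
Overwriting $x_j$ with $u_j$ changes only the $j$th of the $n$ conditional distributions that define the transcript. Hence $\mathsf L_j$ is the likelihood ratio between the two distributions of the whole transcript. This proves (1). Since $\mathsf L_j\le e^{\varepsilon_0}$, it also shows that the mechanism is $(\varepsilon_0,0)$-DP.

The variable $\mathsf L_j$ is a function of $\mathsf Y_{\le j}$, lies in $[e^{-\varepsilon_0},e^{\varepsilon_0}]$, and has mean $1$ given $\mathsf Y_{<j}$. So (2) and (3) hold conditionally on $\mathsf Y_{<j}$. Taking conditional expectations for $j=n,n-1,\dots,1$ gives
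$$\mathbb E\,e^{\pm n\lambda\mathsf Z}\le e^{n\lambda^2v},$$
and orthogonality of martingale differences gives $\mathbb E\,\mathsf Z^2\le v/n$.

Thus the bounds $|h-p|\le tp+\eta$ and $|h-p|\le\frac12\sqrt{v/n}$ hold conditionally on each value of $\pi$, and they are preserved by averaging over $\pi$. The proofs of Theorem 4.2 and its corollaries use only these two bounds, Lemma 3.1 and the $(\varepsilon_0,0)$-DP guarantee. ∎
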